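# STRONG DUALITY FOR SYMMETRIC MULTIOBJECTIVE FRACTIONAL PROGRAMS WITHOUT MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weir's strong duality theorem for convex-concave multiobjective fractional programs is proved without multipliers, by solving one linear system and moving along a straight line. The Hessian and linear independence hypotheses are his. The denominators are required to be positive and bounded at the points where his proof uses them and at limits of those points; an example shows that the limits cannot be omitted.

2020 *Mathematics subject classification*: 90C29, 90C32, 90C46.

## 1. Introduction

Symmetric duality was developed by Dorn [3] for quadratic programs and by Dantzig, Eisenberg and Cottle [2] for convex-concave functions. Chandra, Craven and Mond [1] treated a single ratio, Weir and Mond [7] several objectives, and Weir [6] several ratios. A nondifferentiable extension was given by Yang, Wang and Deng [8].

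The main result of [6] is a strong duality theorem. Its proof, which to my knowledge is still the standard one, invokes a vector Fritz John theorem. This introduces six groups of multipliers, which are then eliminated, with a separate argument to exclude the degenerate case.

This note gives a direct proof. The hypotheses allow the rates of change of the objectives and of the gradient constraint to be prescribed at will. Prescribing them suitably yields a single inequality, (5) below, which contains all the dual constraints. No multiplier rule, separation theorem, theorem of the alternative or implicit function theorem is used. The proof also supplies a lower bound for the denominators, which the last step of [6] needs but does not establish.

Several ingredients are borrowed. The weak duality argument is Weir's, and the criterion for proper efficiency is Geoffrion's weighting argument [4]; both are proved again here. The nonsingularity calculation is the usual one for a bordered Hessian, and Weir makes the same calculation with his multipliers. Moving strictly into the feasible region is the classical device behind the constraint qualification of Mangasarian and Fromovitz [5].

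## 2. Notation and preliminaries

For vectors, $\geqq$ and $>$ are understood componentwise, $e=(1,\dots,1)^t$, and sums run over $i=1,\dots,k$.

Consider the minimization of $\varphi=(\varphi_1,\dots,\varphi_k)$ over a set $Z$. Fix $z_0\in Z$ and write $\Delta(z)=\varphi(z)-\varphi(z_0)$. The point $z_0$ is a *weak minimum* if no $z\in Z$ has $\Delta(z)<0$. It is *properly efficient* [4] if there is $M>0$ such that, whenever $z\in Z$ and $\Delta_i(z)<0$, some $j$ satisfies $-\Delta_i(z)\le M\Delta_j(z)$. Such a point is efficient, and in particular is a weak minimum. For maximization, the sign of $\Delta$ is reversed.

The point $z_0$ is properly efficient if there are constants $\alpha,\beta>0$ such that each $z\in Z$ admits weights $\lambda_i$ with

$$\alpha\le\lambda_i\le\beta,\qquad \sum\lambda_i\Delta_i(z)\ge0. \tag{1}$$

Indeed, if $\Delta_i<0$, then the largest component $\Delta_j$ is positive, and $-\alpha\Delta_i\le\sum_{l\ne i}\lambda_l\Delta_l\le k\beta\Delta_j$.

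## 3. Duality

Let $n_i,d_i:\mathbb R^n\times\mathbb R^m\to\mathbb R$, $i=1,\dots,k$, be twice differentiable. At points $(x,y)$ where no $d_i$ vanishes, put

$$q_i=n_i/d_i,\qquad f_i=\nabla_xn_i-q_i\nabla_xd_i,\qquad g_i=\nabla_yn_i-q_i\nabla_yd_i,$$

$$F(x,y,\omega)=\sum\omega_if_i(x,y),\qquad G(x,y,\omega)=\sum\omega_ig_i(x,y).$$

The theorems of [6] are stated for the following programs.

**Primal (FP′).** Minimize $q(x,y)$ subject to

$$G(x,y,\omega)\leqq0,\quad y^tG(x,y,\omega)\ge0,\quad x\geqq0,\quad\omega>0,\quad\omega^te=1.$$

**Dual (FD′).** Maximize $q(u,v)$ subject to

$$F(u,v,\omega)\geqq0,\quad u^tF(u,v,\omega)\le0,\quad v\geqq0,\quad\omega>0,\quad\omega^te=1.$$

Let $V_\omega$ be the set of $v$ such that $(u,v,\omega)$ is dual feasible for some $u$. The standing assumptions are these.

**(A)** The functions $n_i(\cdot,y)$ and $d_i(x,\cdot)$ are convex, and $n_i(x,\cdot)$ and $d_i(\cdot,y)$ are concave.

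**(B)** The $n_i$ and $d_i$ are positive at feasible points of either program. If $(x,y,\omega)$ is primal feasible, each $d_i(x,\cdot)$ is positive and bounded on the closure of $V_\omega$.

Assumption (B) makes precise the positivity and boundedness conditions of [6], whose proofs apply them at the points $(x,v)$ with $v\in V_\omega$. Section 4(iii) shows that the strong duality theorem is false if positivity is not extended to the closure.

**THEOREM 1 (weak duality).** *Assume* (A) *and* (B). *Let $(x,y,\omega)$ and $(u,v,\omega)$ be feasible for* (FP′) *and* (FD′), *with objective values $q$ and $p$ respectively. Then*

$$\sum\omega_id_i(x,v)(q_i-p_i)\ge0. \tag{2}$$

**PROOF.** Since $p,q>0$, the function $\Phi=\sum\omega_i(n_i-p_id_i)(\cdot,v)$ is convex and $L=\sum\omega_i(n_i-q_id_i)(x,\cdot)$ is concave. As $\Phi(u)=L(y)=0$, the tangent inequalities and the constraints give

$$\Phi(x)\ge(x-u)^tF(u,v,\omega)\ge0\ge(v-y)^tG(x,y,\omega)\ge L(v). \tag{3}$$

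The left side of (2) equals $\Phi(x)-L(v)$. ∎

**THEOREM 2 (strong duality).** *Assume* (A) *and* (B). *Let $P_0=(x_0,y_0,\omega_0)$ be a properly efficient solution of* (FP′), *or merely a weak minimum, with value $q_0$. Suppose that, at $(x_0,y_0)$, the vectors $g_1,\dots,g_k$ are linearly independent and*

$$H=\sum\omega_{0i}(\nabla_{yy}n_i-q_{0i}\nabla_{yy}d_i)$$

*is positive or negative definite. Then $P_0$ is a properly efficient solution of* (FD′) *with $\omega=\omega_0$ fixed, and has the same value $q_0$ there.*

**PROOF.** *Feasibility.* Write $F_0=F(P_0)$ and $G_0=G(P_0)$. Let a prime denote the derivative at $\tau=0$ along a line $P_0+\tau(\xi,\eta,\delta)$. With all coefficients evaluated at $P_0$, the quotient rule gives

$$d_iq_i'=\xi^tf_i+\eta^tg_i. \tag{4}$$

For $\xi=0$, the linear map $(\eta,\delta)\mapsto(G',q')$ of $\mathbb R^{m+k}$ to itself is injective. Indeed, $q'=0$ gives $\eta^tg_i=0$ for all $i$ and $G'=H\eta+\sum\delta_ig_i$. If also $G'=0$, then $\eta^tH\eta=0$, so $\eta=0$, and then $\delta=0$ by independence. The map is therefore onto, and by linearity *for any $\xi$ we may choose $(\eta,\delta)$ to give $G'$ and $q'$ any values we please.*

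Take any $x\geqq0$ in $\mathbb R^n$, $w>0$ in $\mathbb R^m$ and $\varepsilon>0$, and choose the line with

$$\xi=x-x_0,\qquad G'=-w-G_0,\qquad q'=-\varepsilon e.$$

For all small $\tau>0$ we then have

$$x_0+\tau\xi\geqq0,\qquad\omega_0+\tau\delta>0,\qquad G=(1-\tau)G_0-\tau w+o(\tau)<0,\qquad q<q_0.$$

Rescaling the weights to have sum one changes neither $q$ nor any sign. Since $P_0$ is a weak minimum, the one remaining primal constraint must fail:

$$0>(y_0+\tau\eta)^tG=(1-\tau)\,y_0^tG_0+\tau(\eta^tG_0-w^ty_0)+o(\tau).$$

As $y_0^tG_0\ge0$, this forces $\eta^tG_0\le w^ty_0$. But (4) gives $\eta^tG_0=(x_0-x)^tF_0-\varepsilon\sum\omega_{0i}d_i$. Substituting and letting $\varepsilon\to0$, we obtain

$$x_0^tF_0\le x^tF_0+w^ty_0\qquad\text{for all }x\geqq0,\ w>0. \tag{5}$$

The right side is thus bounded below, so $F_0\geqq0$ and $y_0\geqq0$. Taking $x=0$ and $w\to0$ gives $x_0^tF_0\le0$. Hence $P_0$ is dual feasible, and its value is $q(x_0,y_0)=q_0$.

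*Proper efficiency.* Write $V=V_{\omega_0}$. By (2), criterion (1) applies with $\lambda_i=\omega_{0i}d_i(x_0,v)$, provided these weights lie between two positive constants for $v\in V$. Assumption (B) gives an upper bound $\beta$. It also gives a positive lower bound, by compactness, once $V$ is known to be bounded.

To see that it is, take $L$ as in Theorem 1 for the primal point $P_0$, and put $K(v)=L(v)-(v-y_0)^tG_0$. This concave function has zero gradient and definite Hessian $H$ at $y_0$. It therefore has a strict maximum there, and by concavity $K(v)\to-\infty$ as $|v|\to\infty$. On the other hand, for dual feasible $(u,v,\omega_0)$ with value $p>0$, (3) gives

$$K(v)\ge L(v)\ge L(v)-\Phi(x_0)=\sum\lambda_i(p_i-q_{0i})\ge-\beta\sum q_{0i}.$$

So $V$ is bounded. ∎

## 4. Special cases

(i) Taking $d_i=1$ gives the programs of [7], and taking $k=1$ gives those of [1]. The feasibility argument uses nothing from (A) or (B) except $d_i(x_0,y_0)>0$. It therefore remains available when weak duality is obtained from weaker convexity conditions, as in [7].

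(ii) If "bounded" in [6] is understood to mean that the denominators lie between two positive constants, the last paragraph of the proof is unnecessary. Proper efficiency then follows at once from (1) and (2).

(iii) The following example, which is not needed for the proof, shows that the closure in (B) cannot be omitted. Take $n=1$ and $m=k=2$. Let $b:\mathbb R\to[0,1]$ be a smooth nondecreasing function with $|b''|\le1$ that vanishes exactly on $(-\infty,2]$. Put $a(y)=b(y_1)+b(y_2)$ and

$$n_1=1,\qquad d_1=(2-y_1)^2,\qquad d_2=1,$$

$$n_2=11-y_1^2-y_2-y_2^2+\max(-x,0)^3-a(y)\arctan x.$$

Assumption (A) holds, because

$$\nabla_{xx}n_2=6\max(-x,0)+\frac{2a(y)x}{(1+x^2)^2}\ge0$$

and $\nabla_{yy}n_2$ is diagonal with entries at most $-2+\pi/2$. The components of $G$ are

$$G_1=\frac{2\omega_1}{2-y_1}-\omega_2\bigl(2y_1+b'(y_1)\arctan x\bigr),\qquad G_2=-\omega_2\bigl(1+2y_2+b'(y_2)\arctan x\bigr).$$

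At a primal feasible point, $G_1\le0$ forces $y_1>0$. Then $y_2G_2\ge-y_1G_1\ge0$ and $G_2\le0$ force $-\tfrac12\le y_2\le0$, so that $y_2G_2\le\tfrac18$. Since $y_1>2$ would give $y_1G_1<-2$, we have $0<y_1<2$. It follows that $q_1-1\ge2(y_1-1)$ and $q_2-10\ge1-y_1^2$, whence

$$(1+y_1)(q_1-1)+2(q_2-10)\ge0.$$

By (1), the feasible point $x_0=0$, $y_0=(1,0)^t$, $\omega_0=(\tfrac12,\tfrac12)^t$, with value $(1,10)^t$, is properly efficient for (FP′). At this point $H=\operatorname{diag}(-2,-1)$, and $g_1=(2,0)^t$ and $g_2=(-2,-1)^t$ are independent.

In the dual,

$$F=-\omega_2\Bigl(3\max(-u,0)^2+\frac{a(v)}{1+u^2}\Bigr),$$

so feasibility means $u\ge0$ and $v\in V_\omega=[0,2)\times[0,2]$. Thus all the $n_i$ and $d_i$ are positive and bounded on both feasible regions, and also at all points $(x,v)$ with $x\ge0$ and $v\in V_\omega$. Yet on the dual feasible region $q_1\to\infty$ as $v_1\to2$, while $q_2>1$. Hence $(x_0,y_0,\omega_0)$ is not properly efficient for (FD′).
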